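\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\heading}[1]{\par\bigskip\centerline{\bf #1}\nopagebreak\medskip}

\title{Sharp bounds for solutions of linear diophantine systems with algebraic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
{\small Let the entries of $A$ and $b$ be integers of a number field $K$ of degree $g$, and
put $e=g^3-2g^2+2g$. If $K$ is totally real and $Ax=b$ has a solution in totally nonnegative
integers of $K$, then it has one whose conjugates are $O(d^{e})$, where $d$ bounds the
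conjugates of the maximal minors of $(A\: b)$. If $K\subset\R$ and $Ax\le b$ has a solution
in rational integers, then it has one of size $O(d^{ge})$, where $d$ bounds the conjugates of
all minors. The constants depend only on $K$ and the number of unknowns. Both exponents are
best possible for every $K$. It follows that integer programming over a real number field
is in NP, even when the field is part of the input.}

\heading{Introduction}

Let $K$ be a number field of degree $g$ with ring of integers $\OO$ and discriminant
$\Delta_K$. The \emph{house} of an element of $K$ is the largest absolute value of its
conjugates. Throughout, $A\in\OO^{m\times n}$, $b\in\OO^m$ and
$$e=g\bigl(1+(g-1)^2\bigr),\qquad c_K=\bigl(g\sqrt{|\Delta_K|}\bigr)^g .$$

For $K=\Q$, the least integer solution of a linear system obeys essentially the bound that
Cramer's rule gives for rational solutions. Borosh and Treybig [1] conjectured, and Veselov
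[2, 3] proved, that a system $Ax=b$, $x\ge0$ solvable in integers has an integer solution
bounded by the largest maximal minor of $(A\: b)$. The bound of von zur Gathen and Sieveking
[4] for inequalities is also linear in the largest minor.

There are two ways to pose this problem for algebraic coefficients: the unknowns may be
integers of $K$, or they may remain rational integers. We find the exact exponent in both.

\begin{theorem}
Let $K$ be totally real, let $A$ have rank $m$, and let $d$ be the largest house of the
$m\times m$ minors of $(A\: b)$. Let $M$ be the set of $x\in\OO^n$ such that $Ax=b$ and all
conjugates of all $x_i$ are nonnegative. If $M\ne\emptyset$, then some $x^0\in M$ has
coordinates of house at most
$$3c_K\,\kappa^{g-1}n^{g^2}d^{\,e},$$
where $\kappa=1$ for $g\le2$ and $\kappa=2^{g(g-1)n/2}$ for $g\ge3$.
\end{theorem}

\begin{theorem}
Let $K\subset\R$, and let $d\ge1$ bound the houses of the minors of $(A\: b)$ of all orders.
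If $Ax\le b$ has a solution in $\Z^n$, then it has a solution $x^0\in\Z^n$ with
$$|x^0_i|\le 2^{Cg^4n}c_K\,d^{\,ge}\qquad(i=1,\dots,n),$$
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}
For every admissible field $K$, the exponent $e$ in Theorem 1 and the exponent $ge$ in
Theorem 2 cannot be replaced by smaller numbers, even if the factor in front of the power of
$d$ is allowed to be an arbitrary function of $K$, $m$ and $n$.
\end{theorem}

For $g=1,2,3,4$ the exact exponents are thus $1,4,15,40$ in the first problem and
$1,8,45,160$ in the second. Veselov's bound does not depend on $n$, and for quadratic fields
the bound of Theorem 1 is $3c_K(nd)^4$. From degree three on, a factor exponential in $n$ is
unavoidable.

\begin{theorem}
Let $K$ be totally real with $g\ge3$. There is $c>0$ such that, for infinitely many $n$, some
system as in Theorem 1 has $d\le n^{g+3}/c$ and $M\neq\emptyset$, while every $x\in M$ has a
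coordinate of house at least $2^{cn}$.
\end{theorem}

\begin{corollary}
The following problem is NP-complete. Given a real algebraic integer $\alpha$, by its minimal
polynomial and an isolating interval, and given $A,b$ over $\Z[\alpha]$, decide whether
$Ax\le b$ has a solution in $\Z^n$.
\end{corollary}

Equations without sign conditions were treated in [5] over $\Q$, and by O'Leary and Vaaler
[6] over number fields. Fukshansky and Shi [7] applied the results of Borosh and Treybig to
representations of totally positive numbers with nonnegative rational integer coefficients.
The closest predecessor of Theorem 2 is the work of Khachiyan and Porkolab [8] on convex
semialgebraic sets, which include algebraic polyhedra. Their bound on the number of digits of
a solution is polynomial when $n$ is fixed. From [8] we take the idea of moving in the
rational hull of the recession cone by means of Kronecker's theorem. Lemma 1 below is a
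version for heights of the determinant estimate in the second part of Veselov's proof [3]. It
makes the heights of the recession cones cancel from our estimates, and this gives the exact
exponents.

\paragraph{Notation.}
The letters $\sigma,\tau,\rho$ denote embeddings of $K$ into $\C$. The letter $v$ runs over
the $g$ embeddings and the prime ideals $\mathfrak p$, with $|\xi|_\sigma=|\sigma\xi|$ and
$|\xi|_{\mathfrak p}=(\mathrm N\mathfrak p)^{-\mathrm{ord}_{\mathfrak p}\xi}$. Thus
$\prod_v|\xi|_v=1$ for $\xi\neq0$. All norms of vectors are maximum norms. We write $K_\R$
for the space of families $(\xi_\sigma)$ of complex numbers with
$\xi_{\bar\sigma}=\overline{\xi_\sigma}$. For a point $x$ we put $\hat x=(1,x)$, the new
coordinate being $x_0$; a direction $r$ is identified with $(0,r)$. A subspace and its
extensions of scalars are denoted by the same letter.

The height of a nonzero vector $p$ over $K$ is $H(p)=\prod_v\|p\|_v$. The height $H(V)$ of a
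subspace is the height of its Pl\"ucker vector, that is, of the exterior product of a basis
(which is $1$ if $V=0$). Since $H$ is the $g$-th power of the absolute height, it extends to
subspaces over $\overline\Q$ and is Galois invariant. We use three standard facts.

\smallskip
(H1) $H(V^\perp)=H(V)\ge1$.

(H2) The sum and the intersection of subspaces $V_1,\dots,V_k$ of $\overline\Q^{\,l}$ have
height at most $2^{gkl/2}H(V_1)\cdots H(V_k)$.

(H3) If $p'$ is a nonzero subvector of $p$, then
$1\le\|p\|_\sigma/\|p'\|_\sigma\le H(p)/H(p')$. Intersecting a subspace with coordinate
hyperplanes does not increase its height.
\smallskip

For (H1) and (H2) see [9, \S2.8]. Fact (H2) follows from the inequality of Schmidt and
Struppeck--Vaaler; the power of $2$ accounts for passing from Euclidean to maximum norms.
The first part of (H3) holds because $\|p\|_v\ge\|p'\|_v$ for all $v$. It implies the second:
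if $x_i$ does not vanish on $V$, then the nonzero Pl\"ucker coordinates of $V\cap\{x_i=0\}$
are, up to sign, those of $V$ whose index set contains $i$.

\heading{The proof of Theorem 1}

The two lemmas below hold for every $K$ with a real embedding.

\begin{lemma}
Regard $K$ as a subfield of $\R$. Let $L\subseteq K^{n+1}$ be a subspace, and let $a_i$ be
finitely many linear forms over $K$, among them $x_0,\dots,x_n$. Call the intersection of $L$
with the kernels of some of the $a_i$ a \emph{flat}. Suppose that all flats have height at
most $D$ and that
$$P=\{x\in\R^n:\ \hat x\in L,\ a_i\hat x\ge0\text{ for all }i\}$$
is nonempty. Then:

{\rm(a)} the vertices of $P$ have norm at most $D$, and the extreme rays of its recession cone
are spanned by vectors of $K^n$ of height at most $D$;

{\rm(b)} the span $V$ of the recession cone is a flat, and every point of $P$ is at distance at
most $D/H(V)$ from $V$.
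\end{lemma}

\begin{proof}
An extreme ray spans a one-dimensional flat, and so does $\hat q$ for a vertex $q$. Applying
(H3) to $\hat q$ and its coordinate $x_0=1$, we get (a).

Let $J$ be the set of $i$ for which $a_i$ vanishes on the recession cone. Then $V$ is the flat
defined by $J$. Let $P'\supseteq P$ be obtained by keeping only the inequalities with
$i\in J$. If $z$ is a recession direction of $P'$ and $r$ lies in the relative interior of the
recession cone of $P$, then $z+sr$ lies in that cone for large $s$. So the recession cone of
$P'$ is $V$, and $P'$ is the convex hull of its minimal faces. Each of these has the form
$q+V$, where $q\in K^n$ and $K\hat q+V$ is a flat.

Let $\Pi$ be the Pl\"ucker vector of $V$, and let $\Pi_S$ be its coordinate of largest
absolute value. Changing $q$ by an element of $V$, we may assume that $q_i=0$ for $i\in S$.
The vector $\hat q\wedge\Pi$ contains $\Pi$ as a subvector, and it also has the coordinates
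$\pm q_i\Pi_S$, $i\notin S$. By (H3),
$$\|q\|\le\|\hat q\wedge\Pi\|/\|\Pi\|\le D/H(V).$$
Since the distance to $V$ is a convex function, (b) follows.
\end{proof}

The second lemma is a classical form of strong approximation.

\begin{lemma}
Let $r\in K^n$ be nonzero, $\rho$ a real embedding, $\varepsilon>0$ and $\xi\in K_\R$. There is
$t\in K$ such that $tr\in\OO^n$ and
$$|\sigma t-\xi_\sigma|\,\|r\|_\sigma\le\varepsilon\quad(\sigma\ne\rho),\qquad
0\le(\rho t-\xi_\rho)\|r\|_\rho\le c_KH(r)\varepsilon^{1-g}.$$
\end{lemma}

\begin{proof}
Put $\varepsilon_\rho=c_KH(r)\varepsilon^{1-g}$, and $\varepsilon_\sigma=\varepsilon$ for
$\sigma\neq\rho$. Give $K_\R$ the norm
$\max_\sigma|\xi_\sigma|\,\|r\|_\sigma/\varepsilon_\sigma$. The elements $t$ with
$tr\in\OO^n$ form a fractional ideal of norm $\prod_{\mathfrak p}\|r\|_{\mathfrak p}$, which
is a lattice in $K_\R$. Each nonzero $t$ in it satisfies
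$\prod_\sigma(|\sigma t|\,\|r\|_\sigma/\varepsilon_\sigma)\ge1/c_K$, so all successive minima
are at least $c_K^{-1/g}$. By Minkowski's second theorem their product is at most
$\sqrt{|\Delta_K|}/c_K$. Hence the last minimum is at most
$\sqrt{|\Delta_K|}\,c_K^{-1/g}=1/g$, and every point of $K_\R$ is within distance $1/2$ of
the lattice. Apply this to $\xi$ with $\xi_\rho$ increased by
$\varepsilon_\rho/(2\|r\|_\rho)$.
\end{proof}

Now let $x^1\in M$, and put $L=\{(x_0,x):Ax=bx_0\}$ and $D=d^g$. By (H1), $H(L)\le D$. We may
assume that $x^1\ne0$. Delete the unknowns that vanish at $x^1$. By (H3) we still have
$H(L)\le D$, and now all conjugates of all $x^1_i$ are positive.

For each $\sigma$, Lemma 1 with the coordinate forms applies to
$$P_\sigma=\{x\in\R^n:\ \hat x\in\sigma L,\ x\ge0\}.$$
Let $V_\sigma\subseteq K^n$ be the subspace such that $\sigma V_\sigma$ is the span of the
recession cone of $P_\sigma$. Put
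$$h_\sigma=H(V_\sigma),\qquad U=\sum_\sigma V_\sigma,\qquad \mu=(\kappa n^gD^{g-1})^{-1}.$$

1. Fix $\tau$ and let $W=\sum_{\rho\ne\tau}V_\rho$. We show that $\tau x^1+\tau W$ contains a
real point $p$ with all coordinates at least $\mu$.

By Farkas' lemma it is enough to prove that
\begin{equation}\label{farkas}
\tau(\lambda\cdot x^1)\ge\mu\sum_i\tau\lambda_i
\end{equation}
whenever $\tau\lambda$ spans an extreme ray of the cone of nonnegative vectors orthogonal to
$\tau W$. Such a $\lambda$ spans an intersection of $W^\perp$ with coordinate hyperplanes, so
it can be taken in $K^n$. By (H1)--(H3),
$$H(\lambda)\le H(W)\le\kappa\prod_{\rho\ne\tau}h_\rho .$$
(For $g\le2$ there is at most one summand in $W$, and (H2) is not needed.)

Let $w=\lambda\cdot x^1$. Then $\tau w>0$, and
$|w|_{\mathfrak p}\le\|\lambda\|_{\mathfrak p}$ for all $\mathfrak p$. For $\rho\ne\tau$ the
vector $\lambda$ is orthogonal to $V_\rho$, so Lemma 1(b) gives
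$|w|_\rho\le n\|\lambda\|_\rho D/h_\rho$. By the product formula,
$$1\le\frac{\tau w}{\|\lambda\|_\tau}\,H(\lambda)\prod_{\rho\ne\tau}\frac{nD}{h_\rho}
\le\frac{\tau w}{\|\lambda\|_\tau}\,\kappa(nD)^{g-1}.$$
This proves \eqref{farkas}.

2. The point $p$ lies in $P_\tau$. Write $p=q+\sum s_jr_j$, where $q$ is a convex combination
of vertices, $s_j\ge0$, and the $r_j$ span at most $n$ extreme rays of the recession cone.
Scale each $r_j$ so that its least positive coordinate is $1$. By Lemma 1(a) and (H3),
$\|q\|\le D$ and $\|r_j\|\le D$. Replace each $s_j$ by $\min(s_j,\mu)$. Every coordinate
either stays unchanged or still has a summand that is at least $\mu$. As $n\mu\le1$, we obtain
a point
$$p_\tau\in\tau x^1+\tau U\quad\text{with all coordinates in }[\mu,2D].$$

3. Choose a basis $r_1,\dots,r_k$ of $U$ such that, for each $j$, the vector $\rho_jr_j$ spans
an extreme ray of the recession cone of $P_{\rho_j}$ for some embedding $\rho_j$. In
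particular $\rho_jr_j\ge0$ and $H(r_j)\le D$. For each $\tau$ write
$p_\tau=\tau x^1+\sum_j\xi_{j\tau}\,\tau r_j$. Apply Lemma 2 to $r_j$, $\rho_j$,
$(\xi_{j\tau})_\tau$ and $\varepsilon=\mu/n$, and call the result $t_j$. The vector
$x^0=x^1+\sum_jt_jr_j$ lies in $\OO^n$ and satisfies $Ax^0=b$. Moreover,
$$\tau x^0=p_\tau+\sum_j(\tau t_j-\xi_{j\tau})\,\tau r_j .$$
The terms with $\rho_j\ne\tau$ have norm at most $\mu/n$. The terms with $\rho_j=\tau$ are
nonnegative and have norm at most $c_KD(n/\mu)^{g-1}$. Therefore $x^0\in M$ and
$$\|x^0\|_\tau\le2D+nc_KD(n/\mu)^{g-1}\le3c_K\kappa^{g-1}n^{g^2}D^{1+(g-1)^2}.$$
Since $D=d^g$, Theorem 1 is proved.

\heading{The proof of Theorem 2}

There is one new feature: a rational point that satisfies an equation over $K$ also satisfies
all conjugate equations. In this section $X\ll Y$ means $X\le2^{O(g^2n)}Y$, with an absolute
constant in the exponent.

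1. Let $x^1\in\Z^n$ be a solution. Changing signs of unknowns, we may assume that $x^1\ge0$.
Write the system as $a_i\hat x\ge0$, and add $x_0,\dots,x_n$ to the list of forms $a_i$. All
minors of the matrix of these forms have house at most $d$. Call $a_i$ \emph{tight} if
$a_i\hat x^1=0$. Let $F$ be the common kernel of the tight forms, and let $\varphi$ be the
exterior product of a maximal independent set of them. Put
$$\beta_\sigma=d/\|\varphi\|_\sigma,\qquad
\beta_{\mathfrak p}=1/\|\varphi\|_{\mathfrak p},\qquad B=\prod_v\beta_v=d^g/H(F).$$
Then $1\le\beta_v\le B$ for all $v$.

Let $S$ be a set of $k$ indices and $\Pi=y_1\wedge\dots\wedge y_k$ with $y_j\in F$. Write
$\langle a_S,\Pi\rangle=\det(a_iy_j)_{i\in S,\,j\le k}$. We claim that
\begin{equation}\label{pair}
|\langle a_S,\Pi\rangle|_{\mathfrak p}\le\beta_{\mathfrak p}\|\Pi\|_{\mathfrak p},\qquad
|\langle a_S,\Pi\rangle|_\sigma\le2^{n+1}\beta_\sigma\|\Pi\|_\sigma .
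\end{equation}
Given $v$, choose a set $J$ of columns with $|\varphi_J|_v=\|\varphi\|_v$. Subtract
combinations of tight forms from the $a_i$, $i\in S$, so as to clear the columns $J$. This
changes neither their values on $F$ nor $\varphi\wedge\bigwedge_{i\in S}a_i$. A nonzero
$k\times k$ minor of the new forms, multiplied by $\varphi_J$, is up to sign a coordinate of
this exterior product, hence a minor of the original matrix. So the new minors have $v$-adic
absolute value at most $\beta_v$, and the Cauchy--Binet formula gives \eqref{pair}. For
$\sigma=\id$ the estimate extends by continuity to real $y_j\in F$.

The subspace $L=\bigcap_\sigma\sigma F$ is defined over $\Q$ and contains $\hat x^1$. Let $P$
be the polyhedron of Lemma 1 for this $L$ and the forms $a_i$. Every flat is the intersection
of the $g-1$ spaces $\sigma F$, $\sigma\ne\id$, with the common kernel of some of the $a_i$.
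That kernel has height at most $d^g$. By (H2), Lemma 1 applies with
\begin{equation}\label{D}
D=2^{g^2(n+1)/2}d^gH(F)^{g-1}=2^{g^2(n+1)/2}d^{\,g^2}B^{1-g}.
\end{equation}
Let $V$ be the span of the recession cone of $P$, and put
$$h=H(V)\le D,\qquad W=\sum_{\sigma\ne\id}\sigma V .$$
The space $W$ is invariant under $\mathrm{Gal}(\overline\Q/K)$, so it is defined over $K$. We
have $W\subseteq L\subseteq F$ and $H(W)\ll h^{g-1}$. For $\rho\ne\id$ the space
$\rho W=\sum_{\sigma\ne\rho}\sigma V$ contains $V$. Let $\Pi$ be the Pl\"ucker vector of $W$.
Since $x^1\in\Z^n$, Lemma 1(b) gives
\begin{equation}\label{wedge}
\|\hat x^1\wedge\Pi\|_\rho\le(n+1)\|\Pi\|_\rho\,D/h\quad(\rho\ne\id),\qquad
\|\hat x^1\wedge\Pi\|_{\mathfrak p}\le\|\Pi\|_{\mathfrak p}.
\end{equation}

2. Consider the cone of nonnegative vectors $\lambda$, indexed by the forms that are not
tight, such that $\sum\lambda_ia_i$ vanishes on $W$. Let $\lambda$ span an extreme ray. Up to
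a factor it is the only relation among the restrictions to $W$ of the forms in its support.
Add coordinate forms to this support to get a set $S$ of $\dim W+1$ indices whose forms span
the dual of $W$. The relation is still unique, so after a positive rescaling
$$\lambda_i=\pm\langle a_{S\setminus i},\Pi\rangle,\qquad
w:=\sum_i\lambda_ia_i\hat x^1=\pm\langle a_S,\hat x^1\wedge\Pi\rangle .$$
Here $w>0$, and $\sum\lambda_i\ll\beta_{\id}\|\Pi\|_{\id}$ by \eqref{pair}. Estimate $|w|_v$
for $v\ne\id$ by \eqref{pair} and \eqref{wedge}. The product formula gives
$$\frac{\sum\lambda_i}{w}\ll B\,H(W)(D/h)^{g-1}\ll BD^{g-1}.$$
By Farkas' lemma there are a number $\mu$ with $B^{-1}D^{1-g}\ll\mu\le B^{-1}$ and a real
point $p\in x^1+W$ such that
\begin{equation}\label{margin}
a_i\hat p\ge\mu\quad\text{for all forms }a_i\text{ that are not tight}.
\end{equation}

In particular $p\in P$. As before, write $p=q+\sum s_jr_j$ with $\|q\|\le D$, $s_j\geq 0$ and
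at most $n$ extreme rays $r_j\in K^n$, now scaled so that $\|r_j\|_{\id}=1$. If $a_ir_j\ne0$,
then \eqref{pair} and the product formula give $a_ir_j\ge(2^{g(n+1)}BD)^{-1}$. So
\eqref{margin} survives when each $s_j$ is replaced by $\min(s_j,2^{g(n+1)}D)$. After this
change, $p\in x^1+V+W$ and $\|p\|\ll D$.

3. Let $r_1,\dots,r_k\in K^n$ be a basis of $V$ consisting of extreme rays of the recession
cone. Write $p=x^1+\sum_j\sum_\sigma\xi_{j\sigma}\,\sigma r_j$. Averaging with the complex
conjugate expression, we may assume that $(\xi_{j\sigma})_\sigma\in K_\R$. Take $t_j$ from
Lemma 2 with $\rho=\id$ and $\varepsilon=\mu/(2^{n+1}gnB)$, and put
$$x^0=x^1+\sum_j\Tr(t_jr_j)=p+\sum_j(t_j-\xi_{j,\id})r_j+z .$$
Then $x^0\in\Z^n$ and $\hat x^0\in L$, so the tight forms vanish at $\hat x^0$. The middle sum
on the right lies in the recession cone. The remainder $z\in L$ is real and
$\|z\|\le gn\varepsilon$, so $|a_iz|\le\mu$ by \eqref{pair}. By \eqref{margin}, $x^0$ is a
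solution. Finally, Lemma 2 and \eqref{D} give
\begin{align*}
\|x^0\|&\le2^{O(g^3n)}c_K\,D^{1+(g-1)^2}B^{2(g-1)}\\
&\le2^{O(g^4n)}c_K\,d^{\,ge}B^{(g-1)(1-(g-1)^2)} .
\end{align*}
The last exponent of $B$ is not positive, and $B\ge1$. Theorem 2 is proved.

\smallskip
To deduce the corollary, take $K=\Q(\alpha)$. Its discriminant divides that of the minimal
polynomial of $\alpha$, so $g$, $\log c_K$ and $\log d$ are polynomially bounded in the length
of the input. Hence $x^0$ has polynomial length. It can be checked in polynomial time, because
signs in $\Z[\alpha]$ can be computed in polynomial time. The problem is NP-hard already for
$\alpha=1$.

\heading{The proof of Theorem 3}

For $g=1$ the equation $x=d$ suffices, so let $g\ge2$. We construct systems in which one row
enforces $g$ equations but is counted only once in the minors. As in Pisot's classical
argument on recurrent sequences, the equations hold because an integer with small conjugates
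is zero.

Fix a large multiple $N$ of $g$, and let the integer $Q$ tend to infinity. In this section the
constants in $\ll$ and $\asymp$ may depend on $K$ and $N$, whereas $C_1,C_2,\dots$ depend only
on $g$. Put
$$X=Q^{g(g-1)N}.$$
A linear expression or constraint over $\OO$ is \emph{bounded} if its coefficients, including
the constant term, have house $\ll1$. It is \emph{cheap} if they have house $\ll Q^{C_1}$, with
$C_1$ sufficiently large. The numbers of unknowns and constraints will be $\ll1$. Hence the
house of any minor is $\ll$ the product, over the nonzero rows, of the largest house in the
row.

1. Let $\rho$ be a real embedding. By Dirichlet's unit theorem there is a unit $u=u_\rho$,
which we take to be a square, with $\rho u\asymp Q^{g-1}$ and $|\sigma u|\asymp Q^{-1}$ for
$\sigma\ne\rho$. Put $\theta=\theta_\rho=u^g$. Then $\rho\theta^N\asymp X$, and the
coefficients of
$$\delta_\rho(T,T')=u^{1-g}T'-uT=u^{1-g}(T'-\theta T)$$
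have house $\ll Q^{g-1}$.

Suppose that $\xi\in\OO$ satisfies $|\rho\xi|\ll X$ and $|\sigma\xi|\ll1$ for $\sigma\ne\rho$.
Then
\begin{equation}\label{digits}
\xi=\sum_{j=0}^Nc_j\theta^j\quad\text{with }c_j\in\OO\text{ of house }\ll Q^{g(g-1)}.
\end{equation}
Indeed, $\OO$ is a lattice in $K_\R$. So we can choose $\xi_j\in\OO$, with $\xi_0=\xi$, at
distance $\ll1$ from the point whose $\rho$-coordinate is $\rho(\xi\theta^{-j})$ and whose
other coordinates are zero. Take $c_j=\xi_j-\theta\xi_{j+1}$ for $j<N$, and $c_N=\xi_N$.

2. \emph{The exponent of Theorem 1.} Let $K$ be totally real. We may use unknowns that range
over all of $\OO$, since each is a difference of two totally nonnegative ones. We may also use
inequalities $\sigma(\ell)\ge0$ at a single embedding. To see this, fix $\gamma_\sigma\in\OO$
that is positive at $\sigma$ and negative at the other embeddings, and replace the inequality
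by
\begin{equation}\label{gadget}
\ell=y+\gamma_\sigma y',\qquad y,y'\text{ totally nonnegative}.
\end{equation}
This implies $\sigma(\ell)\ge0$. Conversely, if $\ell=0$ take $y'=0$, and if $\sigma(\ell)>0$
take for $y'$ a high power of $u_\sigma^{-1}$. These changes multiply the house of a row by at
most a constant. Dependent equations can be deleted at the end.

Fix an embedding $\sigma_1$. The unknowns are $t$, $s_\rho$ and $T_{\rho j}$, for all $\rho$
and $0\le j\le N$. Write $t_{\sigma_1}=t$, and $t_\rho=1$ for $\rho\ne\sigma_1$. Impose
\begin{gather}
s_\rho=\theta_\rho,\qquad T_{\rho0}=\theta_\rho t_\rho,\qquad
|\sigma T_{\rho j}|\le\sigma s_\rho\quad(\sigma\ne\rho),\label{small}\\
\sum_\rho\delta_\rho(T_{\rho,j-1},T_{\rho j})=0\qquad(1\le j\le N).\label{merge}
\end{gather}
In \eqref{small} there are $2g$ cheap equations, and the inequalities are bounded.

By \eqref{small}, the summand with index $\rho$ in \eqref{merge} is $\ll Q^{g-1}Q^{-g}=Q^{-1}$
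at every embedding other than $\rho$. At $\rho$ it equals minus the sum of the other summands,
so it is $\ll Q^{-1}$ there too. For large $Q$ every summand is therefore zero. It follows that
the solutions of \eqref{small} and \eqref{merge} are exactly those given by
$s_\rho=\theta_\rho$ and
$$T_{\rho j}=\theta_\rho^{\,j+1}t_\rho,\qquad t\in\OO,\qquad
|\tau t|\le1\quad(\tau\ne\sigma_1).$$

Define, for $\tau\ne\sigma_1$,
\begin{align*}
\mathcal A&=\{\alpha\in\OO:\ X\le\sigma_1\alpha\le2X,\ \
 1\le\sigma\alpha\le2\ \ (\sigma\ne\sigma_1)\},\\
\mathcal B_\tau&=\{\beta\in\OO:\ |\sigma_1\beta|\le1,\ \ 0<\tau\beta\le1,\ \
 |\sigma\beta|\le X\ \ (\sigma\ne\sigma_1,\tau)\}.
\end{align*}
Lemma 2 with $r=1$ gives $|\mathcal A|\gg X$ and $|\mathcal B_\tau|\gg X^{g-2}$; for $g=2$ use
$1\in\mathcal B_\tau$. Each $\alpha\in\mathcal A$ has an expansion \eqref{digits} with
$\rho=\sigma_1$. Each $\beta\in\mathcal B_\tau$ is a sum of $g-1$ integers that have such
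expansions, one for each $\rho\ne\sigma_1$: round its projections on the corresponding axes of
$K_\R$ to $\OO$, and add the bounded remainder to one of the terms. Hence, on the solutions of
\eqref{small} and \eqref{merge}, the quantity $\alpha t-\beta$ equals a cheap linear
expression in the $T_{\rho j}$.

We count the fractions $\beta/\alpha$ with $\alpha\in\mathcal A$, $\beta\in\mathcal B_\tau$.
If $\beta\alpha'=\beta'\alpha$, then $\alpha$ divides $\beta\alpha'\ne0$. For given $\beta$
and $\alpha'$, the divisor bound leaves $\ll Q$ possibilities for the ideal $(\alpha)$. An
ideal has $\ll1$ generators in $\mathcal A$, because their ratios are units of house at most
$2$. So there are $\ll Q|\mathcal A||\mathcal B_\tau|$ such quadruples. By the Cauchy--Schwarz
inequality there are $\gg X^{g-1}/Q$ distinct numbers $\tau(\beta/\alpha)$, and all of them lie
in $(0,1]$.

For each $\tau\ne\sigma_1$ choose two consecutive ones, and require $\tau t$ to lie between
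them:
\begin{equation}\label{box}
\tau(\alpha_\tau t-\beta_\tau)\ge0,\qquad\tau(\beta'_\tau-\alpha'_\tau t)\ge0 .
\end{equation}
This adds $2(g-1)$ cheap rows. There are $\gg X^{(g-1)^2}Q^{1-g}$ choices, and by Lemma 2 each
gives a solvable system. A given $t$ satisfies \eqref{box} for at most $2^{g-1}$ choices. For
$R\ge1$, only $\ll R$ integers $t$ have $|\sigma_1t|\le R$ and $|\tau t|\le1$ for all
$\tau\ne\sigma_1$. So there is a choice for which all solutions have
$|\sigma_1t|\gg X^{(g-1)^2}Q^{1-g}$. For this system every solution satisfies
$$|\sigma_1T_{\sigma_1N}|\gg X^{1+(g-1)^2}Q^{1-g}\ge Q^{e(g-1)N-g},
\qquad\text{while}\qquad d\ll Q^{(g-1)N+C_2}.$$
Taking $N$ large and then $Q\to\infty$ excludes every exponent smaller than $e$.

3. \emph{The exponent of Theorem 2.} Let $K\subset\R$ and $k=g-1$, and use step 1 with
$\rho=\id$. Fix an integral basis $\omega_1=1,\omega_2,\dots,\omega_g$. An unknown $T\in\OO$
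now stands for its $g$ rational integer coordinates. The expressions
$$\phi_i(T)=\omega_i\Tr T-\Tr(\omega_iT)
=\sum_{\sigma\ne\id}(\omega_i-\sigma\omega_i)\,\sigma T\qquad(2\le i\le g)$$
are bounded linear forms in these coordinates. The matrix $(\omega_i-\sigma\omega_i)$ is
nonsingular, since the square of its determinant is $\Delta_K$. So the vector
$\phi(T)\in\OO^k\subset\R^k$ satisfies $\|\phi(T)\|\asymp\max_{\sigma\ne\id}|\sigma T|$. By
Lemma 2, $\phi(\OO)$ is dense in $\R^k$.

Take unknowns $t,s,T_0,\dots,T_N\in\OO$, write $\delta_j=\delta_{\id}(T_{j-1},T_j)$, and impose
\begin{gather}
s=u^{-2},\qquad T_0=\theta^2t,\qquad|\phi_i(T_j)|\le s,\label{small2}\\
\sum_{i=1}^g\omega_i\Tr\delta_{lg+i}=0\qquad(0\le l<N/g).\label{merge2}
\end{gather}
An equation is a pair of opposite inequalities, of which at most one enters a nonzero minor.
The two equations in \eqref{small2} are cheap, the inequalities are bounded, and the $N/g$
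rows \eqref{merge2} have house $\ll Q^{k}$.

By \eqref{small2}, $|\sigma T_j|\ll Q^{-2k}$ and $|\sigma\delta_j|\ll Q^{-k}$ for
$\sigma\ne\id$. The traces are rational, so \eqref{merge2} gives $\Tr\delta_j=0$. Hence all
conjugates of $\delta_j$ are $\ll Q^{-k}$, and $\delta_j=0$. Thus every solution has
$$T_j=\theta^{j+2}t,\qquad|\sigma t|\ll Q^2\quad(\sigma\ne\id).$$
Conversely, for large $Q$, every $t\in\OO$ with $|\sigma t|\ll1$ for $\sigma\ne\id$ gives a
solution.

Put $Z=Q^{kN}=X^{1/g}$ and $\eta=u^{kN}$, so that $\eta\asymp Z^{k}$ and
$|\sigma\eta|\asymp1/Z$ for $\sigma\neq\id$. Let $c\in\OO^k$ have entries of house $\ll Z$.
Expanding $c_i$ and $c_i\omega_i$ in the integral basis, we get
$$c\cdot\phi(\eta t)=\sum_{i=1}^g\omega_i\Tr(\zeta_i\eta t)$$
with $\zeta_i\in\OO$ of house $\ll Z$. Each $\zeta_i\eta$ has an expansion \eqref{digits}. So,
on the solutions, $c\cdot\phi(\eta t)$ equals a cheap linear expression in the coordinates of
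the $T_j$.

We now use a theorem of Beck [10]: \emph{for each $k$ there is $\gamma>0$ such that a finite
set $G\subset\R^k$ either has at least $\gamma|G|$ points on one hyperplane or affinely spans
at least $\gamma|G|^k$ distinct hyperplanes.} (For $k=1$ this is trivial.) Let
$G\subset\OO^k\subset\R^k$ consist of the vectors whose $gk$ integer coordinates lie in
$[0,Z]$. Then $|G|\ge X^k$, and a hyperplane contains at most $|G|/(Z+1)$ points of $G$. So
for large $Q$ the second alternative holds. Every hyperplane is at distance $\gg Z$ from one
of $k+1$ fixed points, namely the origin and the unit vectors multiplied by $Z$. Translate $G$
so that a suitable one of these points becomes the origin. Then at least $\gamma|G|^k/(k+1)$
spanned hyperplanes have the form $\{c:2c\cdot z=1\}$ with $\|z\|\ll1/Z$.

Each such $z$ is a vertex of the arrangement of the hyperplanes
\begin{equation}\label{arr}
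\{z\in\R^k:\ 2c\cdot z=1\},\qquad c\in G,\ c\ne0 .
\end{equation}
Fix a generic linear function. Every vertex is its unique minimum on some closed cell: take $k$
independent hyperplanes through the vertex, and an adjacent cell inside the orthant on which
the function increases. Different vertices give different cells. All cells together have at
most $C_3|G|^k$ facets, since each hyperplane is cut by the others into at most
$C_4|G|^{k-1}$ pieces. Consequently there are $\gg X^{k^2}$ cells that have at most $C_5$
facets and a vertex of norm $\ll1/Z$.

Require $\phi(\eta t)$ to lie in one of these closed cells. This adds at most $C_5$ cheap rows.
By density the cell contains a point $\phi(\eta t)$ of norm $\ll1/Z$ with $t\in\OO$. Then
$|\sigma t|\ll1$ for $\sigma\ne\id$, so the system is solvable. No point $\phi(\eta t)$ lies on
a hyperplane \eqref{arr}, because $1/2\notin\OO$. Hence different cells give disjoint sets of
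solutions. For $R\ge1$ there are $\ll RQ^{2k}$ solutions of \eqref{small2} and \eqref{merge2}
with $|t|\le R$. So for some cell all solutions have $|t|\gg X^{k^2}Q^{-2k}$. For this system
every solution satisfies
$$|T_N|\gg X^{1+k^2}Q^{-2k}=Q^{ekN-2k},\qquad\text{while}\qquad d\ll Q^{kN/g+C_6}.$$
One of the integer coordinates of $T_N$ is $\gg|T_N|$ in absolute value. Taking $N$ large and
then $Q\to\infty$ excludes every exponent smaller than $ge$. Theorem 3 is proved.

\heading{The proof of Theorem 4}

Let $\sigma_1,\sigma_2,\sigma_3$ be distinct embeddings. For each $\sigma$ fix
$\nu_\sigma\in\OO$ with $0<\sigma\nu_\sigma<1/2$, and call $\xi$ \emph{small at $\sigma$} if
$|\sigma\xi|\le\sigma\nu_\sigma$. Take unknowns $q$ and $y_j,z_j,p_j$ $(1\le j\le N)$ in $\OO$,
subject to the following conditions:

\smallskip
$y_j$ and $p_j-z_j$ are small at every $\sigma\ne\sigma_2$;

$z_j$ and $p_j-y_j$ are small at every $\sigma\ne\sigma_3$;

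$y_1$, $z_1$, $y_{j+1}-p_j$ and $z_{j+1}-p_j$ $(j<N)$ are nonnegative at $\sigma_1$;

$y_1=1+2q$.
\smallskip

By the first two conditions, all conjugates of $p_j-y_j-z_j$ are less than $1$ in absolute
value. So $p_j=y_j+z_j$, and the third condition gives $\sigma_1p_{j+1}\ge2\sigma_1p_j$. Since
$\sigma_1p_N<1$, we get $0\le\sigma_1y_1<2^{1-N}$. The last condition shows that $y_1\ne0$.
Its norm is therefore at least $1$ in absolute value, and $|\sigma_2y_1|>2^{N-1}$.

There is a solution in which all inequalities are strict. Take a small $\varepsilon>0$. By
Lemma 2, choose $y_j$ very close to $3^j\varepsilon$ at $\sigma_1$ and very close to $0$ at all
embeddings other than $\sigma_1,\sigma_2$; for $j=1$ do this by choosing $q$. Choose $z_j$ in
the same way with $\sigma_3$ in place of $\sigma_2$, and put $p_j=y_j+z_j$.

Now write each unknown as a difference of two totally nonnegative ones, and each inequality in
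the form \eqref{gadget}. Because there is a strict solution, the system remains solvable if all
inequalities at the same embedding share one unknown $y'$. The resulting system has full row
rank, and $n$ is bounded above and below by constant multiples of $N$. Remove from $(A\: b)$
the column $b$, the $g$ columns of the unknowns $y'$ and the two columns coming from $q$. What
remains consists, up to signs of columns, of a matrix with at most one $1$ and at most one $-1$
in each row, copies of its columns, and unit columns. This matrix is totally unimodular. The
$g+3$ removed columns have entries of house bounded in terms of $K$. Expanding along them gives
$d=O(n^{g+3})$. Every solution has a coordinate of house at least $2^{N-2}$, and Theorem 4 is
proved.

\smallskip
Two questions remain open. In Theorem 3 the number of unknowns grows as the exponent approaches
$e$ or $ge$, and we have not determined the best exponent for a fixed $n$. We also do not know
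whether the factor $n^4$ in Theorem 1 can be removed for real quadratic fields, as Veselov's
theorem removes the factor $n$ for $\Q$.

\begin{center} References
\end{center}

1. Borosh I., Treybig L. B. Bounds on positive integral solutions of linear diophantine
equations. Proc. Amer. Math. Soc. 55 (1976), 299--304.

2. Veselov S. I. A proof of a generalization of the Borosh--Treybig conjecture on Diophantine
equations (Russian). Diskretn. Anal. Issled. Oper., Ser. 1, 8 (2001), no. 1, 17--22.

3. Veselov S. I. Bounds for solution of linear diophantine equations. arXiv:0806.4966.

4. von zur Gathen J., Sieveking M. A bound on solutions of linear integer equalities and
inequalities. Proc. Amer. Math. Soc. 72 (1978), 155--158.

5. Borosh I., Flahive M., Rubin D., Treybig B. A sharp bound for solutions of linear
Diophantine equations. Proc. Amer. Math. Soc. 105 (1989), 844--846.

6. O'Leary R., Vaaler J. D. Small solutions to inhomogeneous linear equations over number
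fields. Trans. Amer. Math. Soc. 336 (1993), 915--931.

7. Fukshansky L., Shi Y. Positive semigroups and generalized Frobenius numbers over totally
real number fields. arXiv:1911.08087.

8. Khachiyan L., Porkolab L. Integer optimization on convex semialgebraic sets. Discrete
Comput. Geom. 23 (2000), 207--224.

9. Bombieri E., Gubler W. Heights in Diophantine Geometry. Cambridge University Press,
Cambridge, 2006.

10. Beck J. On the lattice property of the plane and some problems of Dirac, Motzkin and
Erd\H{o}s in combinatorial geometry. Combinatorica 3 (1983), 281--297.

\end{document}
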